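\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathrm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EFN}{E_{\mathrm{FN}}}

\begin{document}

\title{Why Do Ideal Distributions Exist for Fair Classification?\\
A Short Proof Using Norms of the Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Dutta et al.\ (ICML 2020) says that a detector which gives up
accuracy to reach equal opportunity on biased data is Bayes optimal for a pair
of ``ideal'' distributions, and that this pair has the same Chernoff
information as the privileged group. We give a self-contained proof in under a
page. It rests on Jensen's inequality and one application of the intermediate
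value theorem, which produces the fair detector and the ideal pair together.
The original argument relies on a regularity property that does not follow from
its stated assumptions, and the theorem can fail when that property does. Our
proof needs less regularity, and a converse shows that it reaches every case in
which the conclusion is true.
\end{abstract}

\section{Introduction}

Suppose that the two labels are harder to tell apart in one group of people
than in another. Equal opportunity~\cite{hardt} can then be pursued by lowering
the acceptance threshold of the first group, at a cost in accuracy. The main
result of Dutta, Wei, Yueksel, Chen, Liu and Varshney~\cite[Theorem~2]{dutta}
is that this cost disappears when accuracy is evaluated on suitable ideal
distributions. This note asks:
\begin{center}
\textit{How little does it take to prove that ideal distributions exist?}
\end{center}

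The proof in~\cite{dutta} first develops the differential properties of
log-generating functions. It then locates a tangent to find the fair threshold,
locates a parallel chord to find the ideal pair, and computes the Chernoff
information of that pair through a Fenchel--Legendre transform.

We work in the opposite order, starting from one observation: \emph{false
negatives depend only on the distribution of the positive class.} If we keep
that distribution and alter only the negative class, then the false negative
exponent of the new Bayes detector on the \emph{given} data is the Chernoff
information of the \emph{new} pair. The fairness requirement and the accuracy
requirement become a single equation.

The note makes the following contributions:
\begin{itemize}[leftmargin=*]
\item \textit{A short proof of existence:} We prove the theorem
(Theorem~\ref{thm:main}), including the existence and uniqueness of the fair
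threshold to which it refers. The proof uses no derivatives, no strict
convexity, and no result of~\cite{dutta}.
\item \textit{The exact scope of the theorem:} We show (Theorem~\ref{thm:scope})
that the same proof applies whenever the conclusion holds, and that the ideal
pair of the prescribed form is unique.
\item \textit{Examples:} We recover the Gaussian example of~\cite{dutta}, treat
a case outside the reach of the earlier proof, and give two cases in which the
statement fails for lack of regularity.
\end{itemize}

\textbf{Related Work:} The theorem, the family of distributions, and the choice
to leave the positive class unchanged are all due to~\cite{dutta}, which
contains the only earlier proof that we know. Its closing computation amounts
to our identity~\eqref{eq:key} at one parameter value, found beforehand. What
we add is to read that identity off Jensen's inequality for all parameter
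values at once, and then to use it to find the fair threshold.

The ingredients are classical. Chernoff information goes back
to~\cite{chernoff}, and Lemma~\ref{lem:bayes} is a textbook
fact~\cite{cover}, also recalled in~\cite{dutta}. Multiplying a density by a
power of a likelihood ratio, so that one test becomes the likelihood ratio test
of another problem, is Wald's device in sequential analysis~\cite{wald}.
Nielsen~\cite{nielsen} studies Chernoff information along such families. The
fact that tests built from them are threshold tests of the original ratio also
underlies results on mismatched testing~\cite{boroumand} and on test
supermartingales~\cite{forre}. Among later works on fairness, \cite{sharma}
studies a different notion of ideal distribution in parametric families, and
\cite{nichani} studies gaps in Chernoff information under privacy noise.

\section{Preliminaries}
\label{sec:prelim}

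\textbf{Setup:} We follow the notation of~\cite{dutta}, and cite its results by
their numbers in the arXiv version. The label $Y\in\{0,1\}$ has equal priors.
Given $Y=y$, the features have density $P_y$ in the unprivileged group and
$Q_y$ in the privileged group. Densities are taken with respect to a common
$\sigma$-finite measure, so integrals include sums, and identities between
functions hold almost everywhere. The standing assumptions are that
(\textbf{A1}) all four densities are positive, and (\textbf{A2})
$P_0\ne P_1$ and $Q_0\neq Q_1$ as distributions.

\textbf{Background on Error Exponents:} A detector $S(x)\geq\tau$ predicts $1$
exactly when the inequality holds. For class densities $(A_0,A_1)$, put
$\Lambda_y(u)=\log\int e^{uS}A_y\in(-\infty,\infty]$. The Chernoff exponents of
false positives and false negatives are
\[
E_{\mathrm{FP},S}(\tau)=\sup_{u>0}\bigl(u\tau-\Lambda_0(u)\bigr),\qquad
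E_{\mathrm{FN},S}(\tau)=\sup_{u<0}\bigl(u\tau-\Lambda_1(u)\bigr).
\]
The smaller of the two is the exponent of overall error, which measures
accuracy. Detectors $S\geq\tau$ and $S'\geq\tau'$ are \emph{equivalent} if
$S'-\tau'=k(S-\tau)$ for a constant $k>0$. They then make the same decisions
and, by rescaling $u$, have the same exponents.

The Chernoff information of two positive densities is
\[
\C(A_0,A_1)=-\log\inf_{0<s<1}\int A_0^{s}A_1^{1-s}.
\]
It is symmetric, and it is finite because the integrand is at least
$\min\{A_0,A_1\}$. It is positive when $A_0\neq A_1$, by the Cauchy--Schwarz
inequality. We need one fact about it, proved in Appendix~\ref{app:background}.

\begin{lem}[Exponents of a Bayes Detector]
\label{lem:bayes}
For positive class densities $(A_0,A_1)$, both Chernoff exponents of the Bayes
detector $\log(A_1/A_0)\geq0$ equal $\C(A_0,A_1)$.
\end{lem}

From here on, $\E$ denotes expectation under $P_1$, and
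\[
c=\C(Q_0,Q_1),\qquad L=\frac{P_0}{P_1},\qquad T_0=-\log L,\qquad
\|L\|_p=(\E[L^p])^{1/p}.
\]
Thus $\|L\|_1=1$, and $L$ is not constant. We write $\|L\|_\infty\leq\infty$
for the essential supremum of $L$. Substituting $s=-u$, the false negative
exponent of $T_0\geq\tau$ on the given data is
\begin{equation}
\label{eq:efn}
\EFN(\tau):=E_{\mathrm{FN},T_0}(\tau)
=-\log\inf_{s>0}\E\bigl[(e^{\tau}L)^s\bigr].
\end{equation}

\textbf{Goals:} The privileged group keeps its Bayes detector
$\log(Q_1/Q_0)\geq0$, whose exponents equal $c$. Accordingly, a threshold
$\tau$ for the unprivileged group is \emph{fair} if $\EFN(\tau)=c$. We want a
fair threshold, together with a pair of distributions of Chernoff information
$c$ for which the resulting detector is Bayes optimal.

\section{Main Results}

\subsection{Ideal Distributions: One Equation for Fairness and Accuracy}
\label{sec:existence}

Assumptions A1 and A2 alone do not suffice (see Examples~\ref{eg:binary}
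and~\ref{eg:heavy}). We first use the following condition, which is easy to
check. Section~\ref{sec:scope} replaces it by a necessary and sufficient one.
\begin{center}
(\textbf{A3})\quad $\|L\|_p<\infty$ for all $p\in[1,\infty)$, and
$P_1(L=\|L\|_\infty)<e^{-c}$.
\end{center}
The second part is automatic if $L$ is unbounded or has no atoms.

\begin{rem}[Comparison of Hypotheses]
The proof in~\cite{dutta} relies on its Property~4, which asserts that the
log-generating functions of $T_0$ are finite and differentiable on
$\mathbb{R}$, with derivatives taking every real value. That property implies
A3. Indeed, $\Lambda_1(-p)=\log\E[L^p]$, so all moments are finite. Also,
$\Lambda_1'(u)$ is a weighted average of $-\log L$, so it is unbounded below
only if $L$ is unbounded. Unlike that property, A3 allows finite alphabets.
\end{rem}

\begin{thm}[Existence of Ideal Distributions]
\label{thm:main}
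Assume A1--A3 and $\C(P_0,P_1)<c$. There is exactly one fair threshold
$\tau_0^*$, and it is negative. Moreover, there are $w,v\in\mathbb{R}$ for
which the densities
\begin{equation}
\label{eq:form}
\widetilde P_0=\frac{P_0^{1-w}P_1^{w}}{\int P_0^{1-w}P_1^{w}},\qquad
\widetilde P_1=\frac{P_0^{1-v}P_1^{v}}{\int P_0^{1-v}P_1^{v}}
\end{equation}
are well defined and have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item (Given data) Their Bayes detector
$\widetilde T_0=\log(\widetilde P_1/\widetilde P_0)\geq0$ is equivalent to the
fair detector $T_0\geq\tau_0^*$.
\item (Ideal data) $\C(\widetilde P_0,\widetilde P_1)=c>\C(P_0,P_1)$. Hence,
on $(\widetilde P_0,\widetilde P_1)$, both exponents of this detector equal
those of the privileged group.
\end{enumerate}
\end{thm}

The complete proof is in Appendix~\ref{app:main}; here is the idea. For
$p\geq1$ with $\|L\|_p<\infty$, define
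\begin{equation}
\label{eq:family}
R_p=P_1\left(\frac{L}{\|L\|_p}\right)^{p},\qquad \tau_p=-\log\|L\|_p .
\end{equation}
The Bayes detector of $(R_p,P_1)$ accepts when $L\leq\|L\|_p$, that is, when
$T_0\geq\tau_p$. The positive class is still $P_1$, so Lemma~\ref{lem:bayes}
gives
\begin{equation}
\label{eq:key}
\EFN(\tau_p)=\C(R_p,P_1).
\end{equation}
At $p=1$ the common value is $\C(P_0,P_1)$. Increase $p$ until it reaches $c$.
The left side then gives (i), and the right side gives (ii).

\begin{rem}[The Fair Detector]
\label{rem:cost}
Lemma~5 of~\cite{dutta} concerns the most accurate fair threshold for $T_0$.
As only one threshold is fair, that detector is the one in
Theorem~\ref{thm:main}. On the given data, its exponent of overall error is
strictly below $\C(P_0,P_1)$. We do not need this fact, but verify it at the
end of Appendix~\ref{app:main}.
\end{rem}

\subsection{Exact Scope: When Ideal Distributions Exist}
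\label{sec:scope}

Call a pair of the form~\eqref{eq:form} \emph{ideal} if it satisfies (i), for
some fair threshold, and (ii). Our proof uses A3 only to ensure that the common
value in~\eqref{eq:key} gets as large as $c$. This much is also necessary.

\begin{thm}[Criterion and Uniqueness]
\label{thm:scope}
Assume only A1, A2 and $\C(P_0,P_1)<c$. An ideal pair exists if and only if
\begin{equation}
\label{eq:criterion}
\|L\|_q<\infty\quad\text{and}\quad\C(R_q,P_1)\geq c
\qquad\text{for some }q\in[1,\infty).
\end{equation}
In that case all conclusions of Theorem~\ref{thm:main} hold, the ideal pair is
unique, and it has $v=1$ and $w<0$. If all moments of $L$ are finite,
then~\eqref{eq:criterion} is equivalent to A3.
\end{thm}

See Appendix~\ref{app:scope} for the proof. Sufficiency is the proof of
Theorem~\ref{thm:main} with one step deleted. The converse plays no part in the
existence argument; it shows that no valid case of~\cite[Theorem~2]{dutta} has
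been lost.

\section{Numerical Examples}

\begin{eg}[The Example of~\cite{dutta}]
Take $P_0=\mathcal N(1,1)$, $Q_0=\mathcal N(0,1)$ and
$P_1=Q_1=\mathcal N(4,1)$.
\end{eg}
Unit-variance Gaussians whose means differ by $d$ have Chernoff information
$d^2/8$, so $c=2$. Here $R_p=\mathcal N(4-3p,1)$ and $\tau_p=-9(p-1)/2$. The
equation to solve is $9p^2/8=2$. Its root $p=4/3$ gives both
$\widetilde P_0=\mathcal N(0,1)$ and $\tau_0^*=-3/2$, the values found
in~\cite{dutta}.

\begin{eg}[Unequal Variances]
Take $P_0=\mathcal N(0,2)$ and $P_1=\mathcal N(0,1)$.
\end{eg}
Now $\E[L^q]=2^{-q/2}(1-q/2)^{-1/2}$ for $q<2$, and all higher moments are
infinite, so the argument of~\cite{dutta} does not apply as written. Taking
$s=1$ in~\eqref{eq:efn} and using~\eqref{eq:key} gives
$\C(R_q,P_1)\geq\log\|L\|_q$, which tends to infinity as $q\uparrow2$. By
Theorem~\ref{thm:scope}, an ideal pair exists for every $c>\C(P_0,P_1)$.

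\begin{eg}[A Binary Feature]
\label{eg:binary}
Take $P_0=(\frac34,\frac14)$, $P_1=(\frac14,\frac34)$, $Q_0=(0.99,0.01)$ and
$Q_1=(0.01,0.99)$.
\end{eg}
Here $c\geq-\log(2\sqrt{0.0099})>\log5$, while
$\E[(e^\tau L)^s]=\frac14(3e^\tau)^s+\frac34(e^\tau/3)^s$. Thus
$\EFN(\tau)\leq\log4$ for $\tau\geq-\log3$, and $\EFN(\tau)=\infty$ otherwise.
In particular $\C(P_0,P_1)=\EFN(0)<c$. Assumptions A1 and A2 hold, yet no
threshold is fair.

\begin{eg}[A Heavier Tail]
\label{eg:heavy}
Take $P_0(x)=\frac12e^{-|x|}$ and $P_1=\mathcal N(0,1)$.
\end{eg}
Both Kullback--Leibler divergences are finite, but $\|L\|_q=\infty$ for all
$q>1$. Since $R_1=P_0$, condition~\eqref{eq:criterion} fails whenever
$c>\C(P_0,P_1)$, and there is no ideal pair of the form~\eqref{eq:form}.

\section{Discussion}

By Theorem~\ref{thm:scope}, every proof must arrive at the same pair of
distributions. Proofs can differ only in the route they take, and the table
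compares the two routes.
\begin{center}
\small
\begin{tabular}{p{0.2\textwidth}p{0.41\textwidth}p{0.27\textwidth}}
\toprule
Task & Proof in~\cite{dutta} & Present proof\\
\midrule
Groundwork & Strict convexity, range of the derivative, supporting lines
(Properties~1--5, Lemma~7) & Jensen's inequality and
$\|L\|_q\to\|L\|_\infty$\\[2pt]
Fair threshold & Solve $u\Lambda_1'(u)-\Lambda_1(u)=c$ (Lemma~5) &
Solve $\C(R_p,P_1)=c$\\[2pt]
Ideal pair & Solve a second equation, for a chord & Given by the same $p$\\[2pt]
Chernoff information & Seven-step transform computation & Equals $c$ by the
choice of $p$\\
\bottomrule
\end{tabular}
\end{center}
Identity~\eqref{eq:key} also explains why fairness and accuracy agree: along
the family $R_p$, the exponent that defines fairness on the given data and the
exponent that defines accuracy on the ideal data are the same number. As
in~\cite{dutta}, all of this concerns Chernoff exponents, and equal exponents
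need not mean equal false negative rates.

\begin{thebibliography}{10}

\bibitem{hardt}
M.~Hardt, E.~Price, and N.~Srebro.
\newblock Equality of opportunity in supervised learning.
\newblock In {\em Advances in Neural Information Processing Systems}, pages
3315--3323, 2016.

\bibitem{dutta}
S.~Dutta, D.~Wei, H.~Yueksel, P.-Y. Chen, S.~Liu, and K.~R. Varshney.
\newblock Is there a trade-off between fairness and accuracy? A perspective
using mismatched hypothesis testing.
\newblock In {\em Proceedings of the International Conference on Machine
Learning}, pages 2803--2813, 2020. arXiv:1910.07870.

\bibitem{chernoff}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on
the sum of observations.
\newblock {\em Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
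\newblock Wiley, second edition, 2006.

\bibitem{wald}
A.~Wald.
\newblock {\em Sequential Analysis}.
\newblock Wiley, 1947.

\bibitem{nielsen}
F.~Nielsen.
\newblock Revisiting Chernoff information with likelihood ratio exponential
families.
\newblock arXiv:2207.03745, 2022.

\bibitem{boroumand}
P.~Boroumand and A.~Guill\'en i F\`abregas.
\newblock Error exponents of mismatched likelihood ratio testing.
\newblock arXiv:2001.03917, 2020.

\bibitem{forre}
P.~Forr\'e.
\newblock The type-II error of test supermartingales: e-power versus the
Chernoff--Stein exponent.
\newblock arXiv:2609.27765, 2026.

\bibitem{sharma}
M.~Sharma, A.~J. Deshpande, C.~Bhattacharyya, and R.~R. Shah.
\newblock On optimal steering to achieve exact fairness.
\newblock In {\em Advances in Neural Information Processing Systems}, 2025.
arXiv:2509.15759.

\bibitem{nichani}
A.~Nichani, H.~Hsu, C.-F. Chen, and H.~Jeong.
\newblock Does privacy always harm fairness? Data-dependent trade-offs via
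Chernoff information neural estimation.
\newblock arXiv:2601.13698, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Background on Chernoff Information}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
The false negative exponent is $-\log\inf_{s>0}\int(A_0/A_1)^sA_1$. The ratio
$A_0/A_1$ has mean $1$ under $A_1$. By Jensen's inequality, the integral is at
most $1$ for $0<s<1$ and at least $1$ for $s\geq1$. The infimum may therefore
be restricted to $(0,1)$, which gives $\C(A_0,A_1)$. For false positives,
exchange $A_0$ and $A_1$.
\end{proof}

\section{Appendix to Section~\ref{sec:existence}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The identity.} Let $p\geq1$ and $\|L\|_p<\infty$.
By~\eqref{eq:family}, $R_p$ is a positive density proportional to
$P_0^pP_1^{1-p}$, and
\[
\log(P_1/R_p)=p\,(T_0-\tau_p).
\]
So the Bayes detector of $(R_p,P_1)$ is equivalent to $T_0\geq\tau_p$. Its
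false negative exponent is computed under $P_1$, and is therefore
$\EFN(\tau_p)$. By Lemma~\ref{lem:bayes} it is also $\C(R_p,P_1)$. This
proves~\eqref{eq:key}.

\textbf{Step 2: Some $q$ satisfies~\eqref{eq:criterion}.} By~\eqref{eq:key}
and~\eqref{eq:efn}, for every $s>0$,
\[
e^{-\C(R_q,P_1)}\leq\frac{\E[L^s]}{\|L\|_q^s}
\;\xrightarrow{\,q\to\infty\,}\;
\E\left[\left(\frac{L}{\|L\|_\infty}\right)^{s}\right]
\;\xrightarrow{\,s\to\infty\,}\;P_1(L=\|L\|_\infty)<e^{-c}.
\]
The first limit is the standard fact that $\|L\|_q\to\|L\|_\infty$ on a
probability space, and the second is bounded convergence. Both limits are $0$
if $L$ is unbounded. Take $s$ large, and then $q$ large.

\textbf{Step 3: The choice of $p$.} The function $t\mapsto\E[L^t]$ is positive
and continuous on $[0,q]$, by dominated convergence with $L^t\leq1+L^q$. Hence
\begin{equation}
\label{eq:min}
e^{-\C(R_p,P_1)}=\min_{0\leq s\leq1}\frac{\E[L^{ps}]}{(\E[L^p])^s}
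\end{equation}
is continuous in $p\in[1,q]$, being the minimum of a jointly continuous
function over a compact interval. Since
$\C(R_1,P_1)=\C(P_0,P_1)<c\leq\C(R_q,P_1)$, some $p\in(1,q]$ has
$\C(R_p,P_1)=c$. Take $w=1-p$ and $v=1$, so that
$(\widetilde P_0,\widetilde P_1)=(R_p,P_1)$. Then (ii) holds. By Step~1,
$\tau_0^*=\tau_p$ is fair and (i) holds.

\textbf{Step 4: No other threshold is fair.} As a supremum of decreasing affine
functions, $\EFN$ is nonincreasing and convex. Also $\EFN(0)=\C(P_0,P_1)<c$.
So any fair threshold $\tau$ is negative, and convexity gives $\EFN<c$ on
$(\tau,0]$. There cannot be two such thresholds.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:cost}]
Let $f(u)=u\tau_0^*-\log\int(P_1/P_0)^uP_0$, so that
$E_{\mathrm{FP},T_0}(\tau_0^*)=\sup_{u>0}f(u)$, and recall that $\tau_0^*<0$.
For $u\geq1$, Jensen's inequality gives $f(u)<0$. For $0<u<1$, we have
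$f(u)\leq u\tau_0^*+\C(P_0,P_1)<\C(P_0,P_1)$. Finally, $f(0)=0<\C(P_0,P_1)$.
Since $f$ is continuous on $[0,1]$, its supremum is strictly below
$\C(P_0,P_1)$.
\end{proof}

\section{Appendix to Section~\ref{sec:scope}}
\label{app:scope}

\begin{proof}[Proof of Theorem~\ref{thm:scope}]
\textbf{Sufficiency.} Steps 1, 3 and 4 above do not use A3, and
\eqref{eq:criterion} takes the place of Step~2.

\textbf{Necessity and uniqueness.} Let~\eqref{eq:form} be an ideal pair. By
Step~4, its fair threshold $\tau_0^*$ is unique and negative. Put $a=1-v$,
$b=1-w$, $K=e^{\tau_0^*}L$ and $F(s)=\E[K^s]\in(0,\infty]$. Then
$\widetilde P_1=P_1K^a/F(a)$ and $\widetilde P_0=P_1K^b/F(b)$, so
\begin{equation}
\label{eq:affine}
\widetilde T_0=(b-a)(T_0-\tau_0^*)+\log\frac{F(b)}{F(a)}.
\end{equation}
Because $T_0$ is not constant, (i) forces $a<b$ and $F(a)=F(b)$.

The function $F$ is convex. It is strictly convex where it is finite, since $K$
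is not constant. Fairness says that $\inf_{s>0}F(s)=e^{-c}<1=F(0)$. By
convexity, $F>1$ on $(-\infty,0)$, and so $\inf_{\mathbb R}F=e^{-c}$. As
$F(a)=F(b)$, this is also the infimum of $F$ on $(a,b)$. Therefore
\[
e^{-\C(\widetilde P_0,\widetilde P_1)}
=\inf_{0<s<1}\frac{F(sb+(1-s)a)}{F(a)}=\frac{e^{-c}}{F(a)}.
\]
Now (ii) gives $F(a)=F(b)=1=F(0)$, and in particular $a\geq0$. A strictly
convex function takes each value at most twice. Thus $a=0$, and $b$ is the only
positive solution of $F(b)=1$, which proves uniqueness. For $0<s\leq1$,
Jensen's inequality gives $F(s)\leq e^{s\tau_0^*}<1$, so $b>1$. Hence $v=1$,
$w<0$ and $\widetilde P_0=R_b$, and \eqref{eq:criterion} holds with $q=b$.

\textbf{Finite moments.} Step~2 shows that A3 implies~\eqref{eq:criterion}.
Conversely, \eqref{eq:criterion} and~\eqref{eq:min} give an $s\in[0,1]$ with
$\E[(L/\|L\|_q)^{qs}]\leq e^{-c}$. The integrand is at least $1$ on the event
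$\{L=\|L\|_\infty\}$. It is positive on the complement, which has positive
probability because $L$ is not constant. Hence $P_1(L=\|L\|_\infty)<e^{-c}$.
\end{proof}

\begin{rem}[The Meaning of Equivalence]
No further pairs arise if (i) is weakened to say that $\widetilde T_0\geq0$
makes the same decisions as $T_0\geq\tau_0^*$ and has false negative exponent
$c$ on the given data. Indeed, $c>0$ gives
$\widetilde P_0\neq\widetilde P_1$, so both decisions occur with positive
probability. Agreement of the decisions then forces $b>a$
in~\eqref{eq:affine}. So $\widetilde T_0\geq0$ is equivalent to $T_0\geq\tau$
for some $\tau$. This $\tau$ is fair, and equals $\tau_0^*$ by Step~4.
\end{rem}

\end{document}
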